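# Sequential Queries under Budgeted Controllable Uncertainty: Matching the Optimum with an Additive Increase of the Query Budget

Claude

*Autonomous unpublished manuscript*

**Abstract** Under controllable uncertainty, an optimizer pays to shrink the intervals of uncertain cost coefficients before choosing a solution. We study the case in which an adversary selects the hedging points and each query may depend on all earlier answers, so that the number of levels is unbounded. We assume budgeted uncertainty, a binary underlying problem that is solvable in polynomial time, and elementwise discrete or piecewise linear query costs. Let $\Lambda$ bound the cost of fully querying one solution. We show that the optimal worst-case cost with query budget $Q$ lies between the values of a single linear program at $Q+\Lambda$ and, if $Q\ge 2\Lambda$, at $Q-2\Lambda$. Moreover, a polynomial-time policy with query budget $Q+3\Lambda$ is at least as good in the worst case as every policy with budget $Q$. A second policy comes within a factor $1+\varepsilon$ using budget $Q/\varepsilon$. Unless P = NP, neither the order $\Lambda$ nor the order $1/\varepsilon$ can be improved in general. With many budget constraints, both guarantees fail for deterministic policies that access the underlying problem through an oracle.

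## 1 Introduction

### 1.1 Motivation

Ley, Marx, Merkert, Niemann and Stiller [LMM+23] introduced optimization under controllable uncertainty. In their model, a query shrinks the interval of a cost coefficient around a *hedging point*. For unknown hedging points, they obtain a four-level problem, called (UHP), and evaluate a *given* query in polynomial time. They ask for classes of problems in which the levels can be reduced further, ideally to something polynomially solvable.

The obstacle is the choice of the queries. Choosing a given number of binary queries optimally is NP-hard even if the underlying problem is to select two items [CGOP26]. If queries can be made one after another, the problem looks harder still. Every query adds two levels, and a solution is a decision tree that branches on real numbers.

We show that sequential queries in fact lead to a general tractability result. Throughout, we assume budgeted uncertainty, a polynomially solvable binary underlying problem, and elementwise query costs as in Assumption 2.1. Let $V(Q)$ be the best worst-case cost that an arbitrary policy can guarantee while spending at most $Q$ on queries. Let $\Lambda$ bound the cost of fully querying a single solution.

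- **Additive increase (Theorem 3.2).** A polynomial-time policy spends at most $Q+3\Lambda$ and guarantees cost at most $V(Q)$. It is guided by one linear program, which determines the function $V$ up to a shift of $O(\Lambda)$ in its argument.
- **Multiplicative increase (Theorem 4.1).** A polynomial-time policy spends at most $Q/\varepsilon$ and guarantees cost at most $(1+\varepsilon)V(Q)$, however large $\Lambda$ is.
- **Limits (Theorems 5.1 and 5.2).** Both increases have the optimal order unless P = NP. With many budget constraints, no query budget polynomial in $Q$ and $\Lambda$ gives an efficient deterministic oracle policy a constant ratio.

The first result is the main one. It loses nothing in the objective, and its overhead does not grow with $Q$. With unit query costs, the overhead is $3p$ queries for selecting $p$ items, and $3N$ queries for an assignment problem with $N^2$ uncertain coefficients. Without any increase, the result gives the ratio $1+O(\Lambda/Q)$ for $Q\geq3\Lambda$.

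Our policies are sequential. They also compete with the best one-shot query, but they do not compute one.

### 1.2 Related work

**Robust optimization** Bertsimas and Sim [BS03] showed that the min-max counterpart of a binary problem under budgeted uncertainty reduces to $n+1$ nominal problems. Our main result is a transfer principle of the same generality for problems with queries. The min-max-min problem with at least $n+1$ prepared solutions, which corresponds to full information, is also tractable [BK17].

**Controllable uncertainty and information discovery** The closest works are [LMM+23] and those on decision-dependent information discovery (DDID), where queries are binary. Vayanos, Georghiou and Yu [VGY20] formulate two-stage and multi-stage DDID and approximate it by mixed integer programs. Omer, Poss and Rougier [OPR24] evaluate a fixed query set efficiently and derive exact formulations for one round of queries. Hardness results and polynomial cases are known for selection problems [CGP25, CGOP26]. We are not aware of a published guarantee for choosing queries that holds for all polynomially solvable underlying problems.

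**Explorable uncertainty and costly information** In explorable uncertainty [Kah91], one queries until an optimal solution is certified, and the benchmark is the cheapest certificate for the true scenario. Our benchmark is instead the best worst-case policy. For independent random costs, guarantees are known for matroids and other problems with greedy-type algorithms [Sin18, CCHS24]. We need no such structure.

**Techniques** The first policy uses the vertex counting argument of iterated rounding [Jai01, LRS11]. Here an adversary changes the objective after each rounding step, and the linear program is designed so that no answer can increase its value. The second policy resembles lazy shortest path search [DS16], with a particular query order and restart rule. The adversary in Section 5.2 uses an expander closure argument from proof complexity [AHI05].

**Structure of the paper** Section 2 describes the model. Section 3 gives the linear program and the main policy. Section 4 treats the multiplicative increase, and Section 5 proves the lower bounds.

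## 2 Sequential queries for uncertain cost coefficients

The underlying problem has a non-empty feasible set $Y\subseteq\{0,1\}^n$ and the cost function $f(u,y)=(c+d\cdot u)^\top y$. Here $c,d\ge0$, and $d\cdot u$ is the elementwise product. We identify solutions with subsets of $[n]$. For $\Gamma>0$, the scenario set is
$$\mathcal U=\Big\{u\in[0,1]^n \;\Big|\; \sum_{e}u_e\le\Gamma\Big\}.$$

We measure a query $x_e\in X_e\subseteq[0,1]$ by the fraction of the interval that it removes. In the notation of [LMM+23], both query functions are the identity.

**Assumption 2.1.** All data are rational, and the following holds.

(a) Non-negative linear functions can be minimized over $Y$ in polynomial time.

(b) Query costs are elementwise, $q(x)=\sum_e q_e(x_e)$, where $q_e$ is non-decreasing and $q_e(0)=0$.

(c) We have $0,1\in X_e$. Either $X_e$ is finite, or $X_e=[0,1]$ and $q_e$ is piecewise linear and left-continuous.

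(d) A number $\Lambda>0$ is given with $\sum_e q_e(1)y_e\le\Lambda$ for all $y\in Y$, and $q_e(1)\le\Lambda$ for all $e$.

Part (c) covers binary queries, continuous queries and setup costs. The last condition in (d) is automatic if every element lies in some solution.

Let $W_e$ be $X_e$ in the finite case, and otherwise the set of breakpoints including $0$ and $1$. These sets are part of the input. For all $\alpha,\alpha'\ge0$, the function $\alpha q_e(w)-\alpha'w$ attains its minimum over $X_e$ in $W_e$.

**Definition 2.2** (Sequential queries). Each element has a level $x_e$ and an interval $[\ell_e,r_e]$ of length $1-x_e$. Initially, these are $0$ and $[0,1]$.

A query raises one level $x_e$ to some $x_e'\in X_e$ at cost $q_e(x_e')-q_e(x_e)$. The adversary answers with a hedging point $b\in[0,1]$, and the interval becomes
$$\big[\ell_e+(x_e'-x_e)b,\;\; r_e-(x_e'-x_e)(1-b)\big].$$
Thus the adversary may choose any subinterval of length $1-x_e'$, provided that $\sum_e\ell_e\le\Gamma$ remains true.

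After finitely many queries, the optimizer chooses $y\in Y$. The adversary then chooses $u\in\mathcal U$ with $\ell\le u\le r$.

A *policy* is a deterministic strategy of the optimizer. It has *query budget* $Q$ if $q(x)\le Q$ in every play. Its *worst-case cost* is the supremum of $f(u,y)$ over all plays. We write $V(Q)$ for the infimum of the worst-case costs of all policies with query budget $Q$.

A policy runs in polynomial time if its total computation in each play is polynomial in the encoding length of the instance and the answers. Problem (UHP) arises if one vector $x$ is fixed before any answer is seen and $q(x)+f(u,y)$ is minimized in the worst case.

Our lower bounds on $V$ in Sections 3 and 4 use the following answers. The adversary reserves an amount $\beta_e$ of its budget for element $e$, and releases a further amount $\tau$ per unit of query cost.

**Lemma 2.3.** *Let $\beta_e,\tau\ge0$. For $x\in X_e$, define*
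$$r_e(x)=\min\Big\{1,\ \min_{w\in X_e,\,w\le x}\big(\beta_e+\tau q_e(w)+1-w\big)\Big\},\qquad \ell_e(x)=r_e(x)-(1-x).$$
*The intervals $[\ell_e(x),r_e(x)]$ start at $[0,1]$ and are nested as $x$ grows. Moreover, $\ell_e(x)\le\beta_e+\tau q_e(x)$.*

*Proof.* Clearly $r_e(0)=1$, and $r_e$ is non-increasing. For $x<w\le x'$, we have
$$\beta_e+\tau q_e(w)+1-w\ \ge\ \beta_e+\tau q_e(x)+1-x'\ \ge\ r_e(x)-(x'-x).$$
Hence $r_e(x')\ge r_e(x)-(x'-x)$, which means $\ell_e(x')\ge\ell_e(x)$. Taking $w=x$ gives the last claim. ∎

## 3 Optimization with an additive increase of the query budget

### 3.1 Single-level LP

For $K\ge0$, consider the linear program
$$
\begin{aligned}
M(K)=\max\quad & T\\
\text{s.t.}\quad & T\le(c+d\cdot b)^\top y && \forall y\in Y\\
& b_e\le\beta_e+\tau q_e(w)+1-w && \forall e\in[n],\ w\in W_e\\
& \textstyle\sum_e\beta_e+\tau K\le\Gamma\\
& b\in[0,1]^n,\quad \beta,\tau\ge0.
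\end{aligned}\tag{LP}
$$
By the choice of $W_e$, the second family of constraints then holds for all $w\in X_e$.

For binary queries with unit costs and integral $K$, the constraints on $b$ say that any $K$ entries sum to at most $\Gamma$. This is the adversarial feasibility condition that [LMM+23] imposes on known hedging points. In this case, $M(K)$ is the largest nominal optimum over all such hedging points. Note that $b$ itself need not lie in $\mathcal U$.

**Lemma 3.1.** *For all $Q\ge0$, we have $M(Q+\Lambda)\le V(Q)$.*

*Proof.* Let $(T,b,\beta,\tau)$ be feasible for $K=Q+\Lambda$. Against a policy with query budget $Q$, the adversary answers as in Lemma 2.3. This is allowed because $\sum_e\ell_e(x_e)\le\sum_e\beta_e+\tau Q\le\Gamma$.

When the policy chooses $y$, set $u_e=\ell_e(1)=r_e(1)$ for $e\in y$, and $u_e=\ell_e(x_e)$ otherwise. By nestedness, $u$ lies in the current intervals. Furthermore,
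$$\sum_eu_e\le\sum_e\beta_e+\tau(Q+\Lambda)\le\Gamma.$$
The constraints of (LP) give $r_e(1)\ge b_e$. Thus $f(u,y)\ge(c+d\cdot b)^\top y\ge T$. ∎

This adversary fixes its answers for each element in advance. The main theorem shows that, up to a shift of the query budget, no adaptive adversary is stronger.

**Theorem 3.2.** *Under Assumption 2.1, for every rational $K\ge0$ there is a polynomial-time policy with query budget $K+2\Lambda$ and worst-case cost at most $M(K)$. It queries each element at most once. Consequently,*
$$V(Q+3\Lambda)\ \le\ M(Q+\Lambda)\ \le\ V(Q),$$
*and worst-case cost at most $V(Q)$ is achieved in polynomial time with query budget $Q+3\Lambda$.*

### 3.2 A policy from iterated rounding

Separation for (LP) requires one nominal problem with non-negative costs. For a linear program with polynomial-time separation, the ellipsoid method finds the optimum together with polynomially many constraints that already determine the optimal value [GLS88, Sections 6.4 and 6.5]. We thus obtain a set $Y'\subseteq Y$ of polynomial size such that replacing $Y$ by $Y'$ does not change $M(K)$.

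We may now drop $b\ge0$, since all upper bounds on $b$ are non-negative and $d\ge0$. Dualizing and eliminating the multipliers of $b\le1$ gives
$$
\begin{aligned}
M(K)=\min\quad & \theta\Gamma+(c+d)^\top\bar y-\sum_{e}\sum_{w\in W_e}w\,\mu_{ew}\\
\text{s.t.}\quad & \sum_{e,w}q_e(w)\mu_{ew}\le\theta K\\
& \sum_w\mu_{ew}\le\theta,\qquad \sum_w\mu_{ew}\le d_e\bar y_e && \forall e\in[n]\\
& \sum_{y\in Y'}\lambda_y=1,\qquad \lambda,\mu,\theta\ge0,
\end{aligned}\tag{Dual}
$$
where $\bar y$ abbreviates $\sum_{y\in Y'}\lambda_y\,y$.

Fix $\theta$ at its value in an optimal solution. The policy maintains a set $O$ of *open* elements, none of which has been queried. Initially $O=[n]$. For the current levels $x$ and intervals $[\ell,r]$, it considers the following program in $(\lambda,z)$:
$$
\begin{aligned}
\min\quad & \Phi=\theta\Big(\Gamma-\sum_e\ell_e\Big)+(c+d\cdot r)^\top\bar y-\theta\sum_{e\in O}\sum_{w\in W_e}w\,z_{ew}\\
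\text{s.t.}\quad & \sum_{y\in Y'}\lambda_y=1,\qquad \sum_{e\in O}\sum_wq_e(w)z_{ew}\le K-q(x)\\
& \sum_wz_{ew}\le1,\qquad \theta\sum_wz_{ew}\le d_e\bar y_e\qquad \forall e\in O\\
& \lambda,z\ge0.
\end{aligned}\tag{Residual}
$$
One may read $z_{ew}$ as the probability that $e$ will be queried to level $w$. Initially, (Residual) has a solution of value $M(K)$. It is given by $z=\mu/\theta$, or by $z=0$ if $\theta=0$.

The policy proceeds as follows.

1. Compute an optimal vertex $(\lambda,z)$ of (Residual).
2. If $z_{ew}=1$ for some $e\in O$ and $w\in W_e$, raise $x_e$ to $w$, remove $e$ from $O$, and go to step 1.
3. Otherwise, fully query all open elements with $\bar y_e>0$. Among the solutions with $\lambda_y>0$, choose one that minimizes $(c+d\cdot r)^\top y$ for the new intervals.

**Lemma 3.3.** *Whatever the adversary answers in step 2, (Residual) remains feasible and its optimal value does not increase.*

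*Proof.* Keep $\lambda$ and the variables of the other open elements. Both sides of the query cost constraint drop by $q_e(w)$, so this solution is feasible.

If the hedging point is $b$, the new interval is $[wb,\,1-w(1-b)]$. The objective changes by
$$-\theta wb-d_e\bar y_e\,w(1-b)+\theta w=w(1-b)(\theta-d_e\bar y_e).$$
This is non-positive, because $z_{ew}=1$ implies $\theta\le d_e\bar y_e$. ∎

**Lemma 3.4.** *In step 3, at most two variables $\lambda_y$ are positive.*

*Proof.* Restrict the tight constraints, other than the sign constraints, to the positive variables. At a vertex, this system has full column rank. Two constraints are global, and each open element $e$ has two constraints of its own. We count the non-zero tight rows that $e$ contributes.

- Suppose no $z_{ew}$ is positive. Then the first constraint of $e$ is not tight. The second is tight only if $d_e\bar y_e=0$, and then its restriction to the positive variables is the zero row.
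- Suppose exactly one $z_{ew}$ is positive. It is smaller than $1$, so the first constraint is not tight. Hence $e$ contributes at most one row.
- If at least two $z_{ew}$ are positive, then $e$ contributes at most two rows.

In each case, $e$ contributes no more rows than positive variables. The number of positive $\lambda_y$ is therefore at most the number of global constraints. ∎

*Proof of Theorem 3.2.* Step 2 is executed at most $n$ times, so the policy runs in polynomial time. By Lemma 3.3, we reach step 3 with $q(x)\le K$ and $\Phi\le M(K)$. By Lemma 3.4, step 3 spends at most $2\Lambda$.

Keep the last vertex $(\lambda,z)$ fixed. Every open element satisfies
$$\theta\sum_ww\,z_{ew}\le\min\{\theta,\ d_e\bar y_e\}.\tag{1}$$
If $\bar y_e=0$, the $z$-term of $e$ in $\Phi$ thus vanishes. If $\bar y_e>0$, step 3 reduces the interval of $e$ to a point $b$. Updating the interval and deleting the $z$-term changes $\Phi$ by
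$$-\theta b-d_e\bar y_e(1-b)+\theta\sum_ww\,z_{ew},$$
which is non-positive by (1). The final intervals therefore satisfy
$$\theta\Big(\Gamma-\sum_e\ell_e\Big)+(c+d\cdot r)^\top\bar y\le M(K).$$
The first term is non-negative. For the chosen solution $y$ and every $u\le r$, we conclude
$$f(u,y)\le(c+d\cdot r)^\top y\le(c+d\cdot r)^\top\bar y\le M(K).$$
The remaining claims follow from Lemma 3.1 with $K=Q+\Lambda$. ∎

### 3.3 Consequences

**Corollary 3.5** (No increase of the query budget). *For $Q>2\Lambda$, a polynomial-time policy with query budget $Q$ has worst-case cost at most*
$$\frac{Q+\Lambda}{Q-2\Lambda}\,V(Q).$$

*Proof.* Let $0<K\le K'$. Multiplying a feasible solution of (LP) for $K$ by $K/K'$ gives a feasible solution for $K'$. Hence $M(K)\le(K'/K)M(K')$. Apply Theorem 3.2 with $K=Q-2\Lambda$ and Lemma 3.1 with $K'=Q+\Lambda$. ∎

The result also applies when query costs are part of the objective, as in [LMM+23].

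**Corollary 3.6** (Query costs in the objective). *A polynomial-time policy guarantees*
$$q(x)+f(u,y)\le\inf_{Q\ge0}\big(Q+V(Q)\big)+4\Lambda$$
*in every play. In particular, it exceeds the optimal value of (UHP) by at most $4\Lambda$.*

*Proof.* Apply Theorem 3.2 with the $K\in\{\Lambda,2\Lambda,\dots,(n+1)\Lambda\}$ that minimizes $K+M(K)$.

No policy can spend more than $n\Lambda$, so it suffices to consider $Q\le n\Lambda$. For such a $Q$, some candidate $K$ lies in $[Q+\Lambda,Q+2\Lambda]$. Since $M$ is non-increasing, this candidate satisfies $K+2\Lambda+M(K)\le Q+4\Lambda+V(Q)$.

Finally, a one-shot query $x$ is a policy with query budget $q(x)$. ∎

One-shot queries cannot attain $M$, even approximately and with a much larger budget.

**Example 3.7** (Need for sequential queries). Consider a shortest path problem with $N=m^3$ parallel paths of two arcs each. Let $c=0$ and $\Gamma=1$, and let queries be binary. Each first arc has $d_e=N$ and query cost $0$. Each second arc has $d_e=m$ and query cost $1$. Thus $\Lambda=1$.

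In (Dual) for $K=m$ and $Y'=Y$, take $\theta=1$ and uniform weights $\lambda$. Let $\mu_{e1}=1$ on first arcs and $\mu_{e1}=m/N$ on second arcs. This solution has value $1$, so $V(m+2)\le1$.

Now consider a one-shot query of cost at most $m^2$. On every path whose second arc is queried, the adversary puts $1/(2m^2)$ on the first arc. It keeps $1/2$ for an unqueried second arc. Every choice of a path then costs at least $m/2$.

## 4 Optimization with a multiplicative increase of the query budget

If solutions are large, $\Lambda$ may be much larger than $Q$. The next bound does not involve $\Lambda$.

**Theorem 4.1.** *Under Assumption 2.1, for every rational $K>0$ there is a polynomial-time policy with query budget $K$ whose worst-case cost is at most $(1+Q/K)\,V(Q)$, simultaneously for all $Q\ge0$.*

Put $\tau=\Gamma/K$. A *plan* is a triple $(y,w,\eta)$ with $y\in Y$, $w\in\prod_eX_e$ and $\eta\ge0$. For $\beta\in\mathcal U$, let $\Psi(\beta)$ be the minimum over all plans of
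$$\eta\Big(\Gamma-\sum_e\beta_e\Big)+\sum_{e\in y}\Big[c_e+d_e\big(\beta_e+\tau q_e(w_e)\big)+(d_e-\eta)^+\big(1-\max\{\beta_e,w_e\}\big)\Big].\tag{2}$$

As in [BS03], it suffices to consider $\eta\in\{0,d_1,\dots,d_n\}$. It also suffices to consider $w_e\in W_e$. Indeed, levels $w_e\le\beta_e$ are dominated by $0$, and the other levels are dominated by a minimizer of $\tau d_eq_e(w)+(d_e-\eta)^+(1-w)$. An optimal plan is thus found by solving $n+1$ nominal problems.

**Lemma 4.2.** *For all $\beta\in\mathcal U$ and $Q\ge0$, we have $\Psi(\beta)\le(1+Q/K)V(Q)$.*

*Proof.* Let $\sigma=1/(1+Q/K)$, so that $\sigma(\Gamma+\tau Q)=\Gamma$. Against a policy with query budget $Q$, the adversary uses the hedging points of Lemma 2.3 multiplied by $\sigma$. The lower ends are then $\sigma\ell_e(x_e)$, and they sum to at most $\Gamma$. The interval of $e$ contains $[\sigma\ell_e(x_e),\sigma r_e(x_e)]$.

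Suppose the play ends with levels $x$ and solution $y$. Write $r_e=r_e(x_e)$ and
$$a_e=\min\{r_e,\ \beta_e+\tau q_e(x_e)\}\ \ge\ \ell_e(x_e).$$
Let $t$ maximize $\sum_{e\in y}d_et_e$ subject to $0\le t\le r-a$ and $\sum_et_e\le\Gamma-\sum_e\beta_e$. Then $u=\sigma(a+t)$ is an admissible scenario. By LP duality, there is an $\eta\ge0$ with
$$\frac{f(u,y)}{\sigma}\ \ge\ \eta\Big(\Gamma-\sum_e\beta_e\Big)+\sum_{e\in y}\big[c_e+d_ea_e+(d_e-\eta)^+(r_e-a_e)\big].\tag{3}$$

Let $w_e=0$ if $r_e=1$. Otherwise, let $w_e\le x_e$ attain the minimum that defines $r_e$. In both cases,
$$a_e\ge\beta_e+\tau q_e(w_e),\qquad r_e\ge\beta_e+\tau q_e(w_e)+1-\max\{\beta_e,w_e\}.$$
The bracket in (3) is non-decreasing in $a_e$ and in $r_e$. Hence the right-hand side of (3) is at least (2), and $f(u,y)\ge\sigma\Psi(\beta)$. ∎

*Proof of Theorem 4.1.* The policy works in phases. At the start of a phase, it sets $\beta=\ell$ and computes an optimal plan $(y,w,\eta)$. It lists the elements $e\in y$ with $w_e>x_e$ by non-increasing $d_e$ and raises their levels to $w_e$ in this order. Let $\Delta q_e$ be the cost of such a query and $\Delta\ell_e$ the resulting increase of the lower end. Two rules apply.

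- If, after a query, $\sum\Delta\ell_e>\tau\sum\Delta q_e$ over the current phase, a new phase begins.
- Otherwise, if the list is exhausted or the next query would exceed the budget $K$, the policy chooses $y$.

Every phase but the last raises a level within the finite sets $W_e$. There are thus polynomially many phases. By the first rule, $\sum_e\beta_e\ge\tau q(x)$ holds at the start of each phase.

Consider the last phase and a final scenario $u$. Put $v_e=(u_e-\beta_e-1+w_e)^+$ for the listed elements, and $v_e=0$ for the others. We claim that every prefix $S$ of the list satisfies
$$\sum_{e\in S}v_e\le\tau\sum_{e\in S}\Delta q_e.$$
If all of $S$ was queried, this follows from $v_e\le\Delta\ell_e$ and the fact that no new phase began. Otherwise, let $q_0$ be the amount spent before this phase. Then $q_0+\sum_{e\in S}\Delta q_e>K$, and so
$$\sum_{e\in S}v_e\le\Gamma-\sum_e\beta_e\le\tau(K-q_0)\le\tau\sum_{e\in S}\Delta q_e.$$

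Since the list is sorted, summation by parts yields $\sum_ed_ev_e\le\tau\sum_{e\in y}d_eq_e(w_e)$.

For $e\in y$, the remainder $t_e=u_e-\beta_e-v_e$ lies in $[0,\,1-\max\{\beta_e,w_e\}]$. Here we use $\beta_e\le x_e<w_e$ for listed elements and $\max\{\beta_e,w_e\}\le x_e$ for the others, with $x$ taken at the start of the phase. The remainders sum to at most $\Gamma-\sum_e\beta_e$. Using $d_e\le\eta+(d_e-\eta)^+$, we see that $f(u,y)$ is at most (2), which equals $\Psi(\beta)$. Lemma 4.2 completes the proof. ∎

## 5 Limits of the guarantees

### 5.1 Necessity of the increase

**Theorem 5.1.** *For every integer $\kappa\ge1$, there are a constant $C$ and a class of instances satisfying Assumption 2.1, with binary queries and $\Lambda\le CQ$, for which the following holds. Unless P = NP, no polynomial-time policy with query budget $\kappa Q$ guarantees worst-case cost at most*
$$\Big(1+\frac1{2\kappa+2}\Big)V(Q).$$

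Taking $\kappa=2$ shows that the term $3\Lambda$ in Theorem 3.2 cannot be replaced by $\Lambda/C$. Taking $\kappa=\lfloor1/(2\varepsilon)\rfloor-1$ for $\varepsilon\le1/4$ shows that the factor $1/\varepsilon$ from Theorem 4.1 has the optimal order.

*Proof.* A Label Cover instance consists of a bipartite graph with $k$ edges and a map $\pi_g:[R]\to[R]$ for each edge $g$. A left labeling $\alpha$ and a right labeling $\alpha'$ satisfy the edge $g=vv'$ if $\pi_g(\alpha(v))=\alpha'(v')$. For every $\delta>0$, there is a constant $R$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\delta k$ edges can be satisfied [ALM+98, Raz98].

Let $h=(\kappa+1)/(2\kappa+1)$. Choose a rational $\gamma\in(0,1)$ with $2(h-2\gamma)>1+1/(2\kappa+2)$. Put $J=\lceil(\kappa+1)/\gamma^2\rceil$ and $\delta=\gamma/J$.

**Construction.** The elements are all pairs $(g,a)$ of an edge and a label, one special element $e_0$, and $\kappa k+1$ dummies. There are two kinds of solutions.

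- For each left labeling $\alpha$, the solution $L(\alpha)$ consists of $e_0$ and the pairs $(vv',\alpha(v))$ for all edges $vv'$.
- For each right labeling $\alpha'$, the solution $H(\alpha')$ consists of all dummies and all pairs $(vv',a)$ with $\pi_{vv'}(a)\ne\alpha'(v')$.

Linear optimization over either kind decomposes by vertices and takes polynomial time. Let $c=0$, $d=1$, $\Gamma=1$ and $Q=k$. Querying $e_0$ is free, and every other query costs $1$. We can take $\Lambda=(R+\kappa+1)k$.

**Satisfiable instances.** If $\alpha,\alpha'$ satisfy all edges, then $L(\alpha)$ and $H(\alpha')$ are disjoint. Query $L(\alpha)$. If the answers sum to $t$, one of these two solutions guarantees cost at most $\min\{t,1-t\}$. Thus $V(Q)\le1/2$.

**An adversary.** Let $\tau=1/((2\kappa+1)k)$. The *star* of a left vertex $v$ and a label $a$ consists of the pairs $(g,a)$ with $g$ incident to $v$.

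The adversary fixes $u_{e_0}=1-h$. It answers $0$ to the first $\lfloor\gamma\deg v\rfloor$ queries in each star of $v$. At the next query, the star becomes *paid*, unless $v$ already has $J$ paid stars. Queries in paid stars, including this one, are answered with $\tau$. All remaining queries are answered with $0$.

If the policy chooses $L(\alpha)$, the adversary treats its unqueried pairs as further queries. There are at most $(\kappa+1)k$ queries on pairs in total, so the pairs receive at most $h$. If the policy chooses $H(\alpha')$, the adversary puts the unused part of $h$ on an unqueried dummy. All other values are $0$. In both cases, $u\in\mathcal U$.

**Instances with at most $\delta k$ satisfiable edges.** Suppose the policy chooses $L(\alpha)$. A paid star of $v$ has received more than $\gamma\deg v$ queries. The vertices with $J$ paid stars therefore have total degree at most $(\kappa+1)k/(J\gamma)\le\gamma k$. At every other vertex $v$, the star used by $L(\alpha)$ receives at least $(1-\gamma)\tau\deg v$. The cost is thus at least
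$$1-h+(1-\gamma)^2\tau k\ \ge\ h-2\gamma.$$

Suppose the policy chooses $H(\alpha')$. The paid stars are covered by $J$ solutions of the form $L(\alpha)$. Each of them has at most $\delta k$ pairs outside $H(\alpha')$, since such pairs correspond to satisfied edges. The cost is thus at least $h-\tau J\delta k\ge h-\gamma$.

The adversary runs in polynomial time and plays legally on all instances. Simulate a policy with the stated guarantee against it. The resulting cost is below $h-2\gamma$ on satisfiable instances, and at least $h-2\gamma$ on the others. This decides the gap problem. ∎

### 5.2 Several budgets

The model of [LMM+23] allows general polyhedra. We show that our guarantees already fail for the locally budgeted set
$$\mathcal U_{s,m}=\Big\{u\in[0,1]^{[s]\times[m]}\;\Big|\;\sum_{a\in[m]}u_{ga}\le1\quad\forall g\in[s]\Big\}.$$
Answers must now be consistent with this set. Let $c=0$ and $d=1$, and let queries be binary with unit costs. An *oracle policy* accesses $Y$ only through a linear minimization oracle.

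**Theorem 5.2.** *Fix integers $m,j\ge2$. Let $k$ be a sufficiently large multiple of $4$, and let $s=k^j$. For every deterministic oracle policy with at most $2^{k/2}$ oracle calls and query budget $2^{-16}s$, there is an instance over $\mathcal U_{s,m}$ with $\Lambda=k$ and $V(mk)\le k/m$ on which its worst-case cost is at least $k/2$.*

*Proof.* We call the indices $g$ groups and the indices $a$ colors. For each color $a$, draw $\lfloor2^k/m\rfloor$ independent uniform $k$-subsets $Z\subseteq[s]$. Let $Y_0$ consist of the corresponding solutions $Z\times\{a\}$. For a collection $I$ of drawn solutions, let $N(I)$ be the set of groups that they meet. Put $p=\lfloor2^{-13}s/k\rfloor$. With positive probability, both of the following hold.

(i) If $|I|\le p$, then $|N(I)|\ge3k|I|/4$.

(ii) For every cost vector and every color $a$, at most a fraction $2^{-3k/4}$ of all $k$-sets $Z$ make $Z\times\{a\}$ strictly cheaper than every solution of color $a$ in $Y_0$.

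For (i), expose the groups of $t\le p$ solutions one at a time. Each repeats an earlier group with probability at most $2kt/s\le2^{-12}$. A union bound over the solutions and the positions of $kt/4$ repetitions gives failure probability at most $\sum_{t\ge1}2^{kt}\,2^{kt}\,2^{-3kt}=o(1)$.

For (ii), we use the $\varepsilon$-net theorem [HW87]. With probability at least $1-\delta$, a sample of size $O(\varepsilon^{-1}(s\log(s/\varepsilon)+\log(1/\delta)))$ from a distribution on $\mathbb R^s$ meets every open halfspace of measure greater than $\varepsilon$. Apply it to each color with $\varepsilon=2^{-3k/4}$ and $\delta=1/(2m)$.

**An adversary for $Y_0$.** Fixing a group to a color means that this color gets value $1$ and the others get $0$. The adversary maintains a set $F$ of fixed groups, which contains all queried groups, and a set $S$ of at most $p$ *settled* solutions. After $t$ queries, the following invariants hold.

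(a) We have $N(S)\subseteq F$ and $|F|\le t+k|S|/2$.

(b) Every settled solution costs at least $k/2$.

(c) Every set $I$ of at most $p-|S|$ unsettled solutions satisfies $|N(I)\setminus F|\ge k|I|/2$.

By (i), they hold initially with $F=S=\emptyset$.

Suppose an element of a group $g\notin F$ is queried. Choose an inclusion-maximal, possibly empty, set $I$ of at most $p-|S|$ unsettled solutions with
$$|N(I)\setminus(F\cup\{g\})|\le k|I|/2.$$
By (c) and Hall's theorem, each solution in $I$ can be assigned $k/2$ of its groups outside $F$, with no group assigned twice. Fix these groups to the color of their solution. Fix the remaining new groups of $N(I)\cup\{g\}$ arbitrarily, and add $I$ to $S$. This preserves (a) and (b). A set violating the new condition (c) could be added to $I$, contrary to maximality.

By (i) and (a), we have $|S|\le4t/k<p$ throughout. The chosen solution is therefore either settled or, by (c), has at least $k/2$ unfixed groups. In both cases, the adversary can enforce cost $k/2$.

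**Hiding a good query.** Consider the oracle calls made in this play. Since $m\,2^{k/2}\,2^{-3k/4}<1$, property (ii) gives a $k$-set $Z^*$ such that no $Z^*\times\{a\}$ strictly improves any oracle answer. Add these $m$ solutions to $Y_0$. The same play is then valid for the enlarged instance.

In that instance, one can query the $mk$ elements of $Z^*\times[m]$. The costs of the $m$ added solutions sum to at most $k$, so $V(mk)\le k/m$. ∎

In these instances, every solution meets each group at most once. The static robust problem is therefore no harder than the nominal one, and the difficulty lies entirely in choosing the queries.

## 6 Conclusion and outlook

Under budgeted uncertainty and Assumption 2.1, sequential querying reduces to one linear program, up to an additive change of the query budget. That change is the cost of querying three solutions, and its order is best possible for polynomial-time policies unless P = NP. The program also relates the two kinds of hedging points in [LMM+23]: up to the same change, an adversary gains nothing by choosing its answers adaptively.

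The best constant in front of $\Lambda$ remains open, as does the question whether shortest path or assignment problems allow a smaller overhead. Corollary 3.6 does not cover benchmark policies that trade query cost against solution cost differently in different plays. Query costs that are not elementwise, and intervals that cannot be shrunk to a point, are also outside the scope of Theorem 3.2.
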